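# Adaptive sampling with historical tensor leverage scores: a sharp drift threshold for tracking low-rank third-order tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leverage-score sampling completes a low-tubal-rank tensor without incoherence, but it needs the scores of the unknown tensor. When data arrive period after period, one can try the scores of the previous period instead. We determine when history suffices.

Consider a stream of $n\times n\times n_3$ tensors whose first member is known. Suppose that every singular value is either at least $1$ (the signal, of tubal-rank at most $r$) or at most $\rho<1$ (the tail, with sum of squares at most $\nu^2$). The signal subspaces turn by at most $\phi$ per period, and each tensor may be sampled in $q$ adaptive phases. For known parameters, with $q,\rho,\phi$ fixed, we prove a threshold at
$$\sin\phi=\frac{T_q(1/\rho)-1}{T_q(1/\rho)+1},$$
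where $T_q$ is the Chebyshev polynomial. Below it, $O((1+\nu^2)rnn_3\log(nn_3))$ entries per period give errors proportional to the tail, up to any prescribed tolerance, with high probability for polynomially many periods. Above it, every method needs $\Omega(n^2n_3)$ entries, already for $r=1$ and $\nu^2=(q+1)n_3$. These bounds are separated when $n_3=o(n/\log n)$, in particular for matrices.

The main tool is a completion theorem without incoherence or conditioning assumptions. A tensor whose subspaces lie within an angle $\theta<\pi/2$ of known subspaces of tubal-rank $r$ is recovered exactly, with high probability, from $O(rnn_3\log(nn_3)/\cos^2\theta)$ independently sampled entries.

**Keywords:** Tensor completion; Adaptive sampling; Leverage scores; Subspace tracking; Tensor singular value decomposition

## 1. Introduction

Low-rank completion recovers an array from a small set of its entries. Low rank alone is not enough, since a single nonzero entry cannot be found by a short search. For matrices, Candès and Recht [2] and Candès and Tao [3] excluded such examples by an incoherence condition. Chen et al. [4] replaced incoherence by sampling according to the leverage scores of the unknown matrix. Hariri [5] recently found the optimal non-adaptive rates when these scores, or coordinatewise upper bounds on them, are supplied. Without the scores, there are guarantees for a first phase that estimates them [6], for matrices with one incoherent side [7], and for recovering most rows and columns [8].

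For third-order tensors we use the tensor singular value decomposition (t-SVD) [9]. The standard decoder minimizes the tubal nuclear norm (TNN) [10]:
$$\min_X\ \|X\|_{\rm TNN}\quad\text{s.t.}\quad \mathcal P_\Omega(X)=\mathcal P_\Omega(M).\tag{1}$$
Chen, Jiang, Hu, Yu and Ng [1] introduced tensor leverage scores and gave a guarantee for (1) under sampling by the true scores. Their traffic experiment instead samples each week by the scores of an earlier week. This removes the need to know the answer in advance, but it is not covered by their theorem. Indeed, a rotation by one degree can multiply a leverage score by a factor of order $n$.

The experiment raises a basic question. Can a sampling scheme sustain itself, each reconstruction guiding the next sample, while the data drift and become arbitrarily coherent?

The closest results do not answer this. Eftekhari, Yang and Wakin [11] use prior subspaces in a weighted nuclear norm, but their sampling condition involves the coherence or the scores of the unknown matrix. Li and Ng [12] use a prior subspace for Tucker tensors, with bounds that depend on incoherence and conditioning. The tracking guarantee with missing data in [13] assumes incoherent subspaces. The drifting model of [14] observes whole vectors.

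Our contributions are as follows.

- **Completion from outdated subspaces (Theorem 1).** Known subspaces at any angle $\theta<\pi/2$ from the true ones can replace the true scores, at the cost of a factor $1/\cos^2\theta$. Recovery is stable under any fixed noise tensor. The sample size has one logarithm and does not depend on coherence, condition number or accuracy.
- **A sharp drift threshold (Theorem 2).** For streams with a known spectral gap and bounded tail energy, we find the critical drift for every number of sampling phases. It is $\sin\phi=(1-\rho)/(1+\rho)$ for one phase and $\sin\phi=1-\rho^2$ for two. For bounded $r,\nu,n_3$ with $\nu^2\ge(q+1)n_3$, the cost per period jumps there from $O(n\log n)$ to $\Omega(n^2)$.
- **Optimality (Theorem 3).** For $\cos^2\theta\le1/4$ and below saturation, the rate in Theorem 1 is optimal among independent sampling schemes. A new decoder is necessary: with a sample chosen from history alone, (1) needs a constant fraction of all entries at any fixed positive angle.

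Several tools are borrowed. Our reconstruction formula regularizes the generalized Nyström formula [15]. Repeatedly sampling a residual is the idea of golfing [16] and of multilevel Monte Carlo approximation [17]. Random rounding to reuse randomness is due to Saks and Zhou [18]. The metric median and chain-type lower bounds go back to Nemirovski and Yudin [19]. The tracker combines Chebyshev filtering [20] with the viewpoint of the noisy power method [21], and the hard stream uses the extrapolation design of Hoel and Levine [22].

Sect. 2 fixes notation. Sect. 3 states the results and proves the upper bounds, Sect. 4 proves the lower bounds, and Sect. 5 concludes. Technical lemmas are proved in the Appendix.

## 2. Notations and preliminaries

Capital letters denote real tensors or matrices. Data tensors have size $n_1\times n_2\times n_3$, and $N=n_1n_2n_3$. The unit tensors are $e_{ijk}$, and $\mathcal P_\Omega$ zeroes the entries outside $\Omega$. Logarithms are natural.

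**Definition 1** (*t-product algebra* [9]). We identify a tensor $A$ with the block circulant matrix whose first block column lists the frontal slices of $A$. The t-product $AB$ and the transpose $A^\top$ are the corresponding matrix operations. The discrete Fourier transform block-diagonalizes this matrix, with blocks $\hat A^{(1)},\dots,\hat A^{(n_3)}$. The *tubal-rank* is the largest rank of a block.

Singular values, their sum $\|A\|_{\rm TNN}$, the spectral norm $\|A\|$, the range $\operatorname{ran}A$ and the order $\succeq$ all refer to this matrix. Pseudo-inverses $A^\dagger$, square roots and positive parts $A_+$ preserve the block circulant form. A *projector* satisfies $P=P^\top=P^2$.

**Definition 2** (*Frobenius norm*). Let $\operatorname{tr}$ be the matrix trace divided by $n_3$. Then $\|A\|_F^2=\sum A_{ijk}^2=\operatorname{tr}(A^\top A)$, and
$$\|AB\|_F\le\|A\|\|B\|_F,\qquad \|A\|\le\sqrt{n_3}\,\|A\|_F,\qquad \|A\|_F\le\sqrt{n_1}\,\|A\|.$$

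**Definition 3** (*Angle*). For subspaces with orthogonal projectors $\Pi$ and $\Pi'$, the angle $\angle$ between them is $\arcsin\|\Pi-\Pi'\|$. It is a metric. For subspaces of equal dimension it is the largest principal angle.

**Definition 4** (*Center*). Given a finite list of tensors and a seminorm, assign to each member the smallest radius of a ball around it that contains more than half of the list. A *center* is a member of least radius.

If more than half of the list lies within $\theta$ of a tensor $A$, then a center lies within $3\theta$ of $A$. Indeed, its radius is at most $2\theta$, and its ball contains a member within $\theta$ of $A$.

## 3. Main results

**Definition 5** (*Reference, overlap and scores*). A *reference of rank $r\ge1$* is a pair of projectors $P\in\mathbb R^{n_1\times n_1\times n_3}$, $Q\in\mathbb R^{n_2\times n_2\times n_3}$ of tubal-rank at most $r$. A tensor $L$ has *overlap* $\gamma\in(0,1]$ with it if
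$$\|Pu\|^2\ge\gamma\|u\|^2\quad(u\in\operatorname{ran}L),\qquad \|Qv\|^2\ge\gamma\|v\|^2\quad(v\in\operatorname{ran}L^\top).$$
Put $a_i=\|Pe_{ijk}\|_F^2$, $b_j=\|e_{ijk}Q\|_F^2$, $c_{ij}=\|Pe_{ijk}Q\|_F^2$ and
$$w_{ij}=\frac{a_i+b_j}{\gamma}+\frac{c_{ij}}{\gamma^2}+\frac1N.$$

Angles of at most $\theta$ on both sides give overlap $\cos^2\theta$. Up to normalization, $a_i$ and $b_j$ are the tensor leverage scores of [1], computed for the reference.

The three scores are the averages over $\omega$ of $\hat P^{(\omega)}_{ii}$, $\hat Q^{(\omega)}_{jj}$ and $\hat P^{(\omega)}_{ii}\hat Q^{(\omega)}_{jj}$. Hence $\sum a_i\le r$, $\sum b_j\le r$ and $\sum c_{ij}\le r^2$. For $K\ge1$ it follows that
$$\sum_{i,j,k}\min\{1,Kw_{ij}\}\le 3Kr(n_1+n_2)n_3/\gamma.\tag{2}$$
To see this, sum the weights if $r/\gamma\le n_1+n_2$. Otherwise the right side exceeds $N$.

**Theorem 1.** *There is a universal constant $c_0$ with the following property. Let $M=L+E$ be fixed, where $L$ has overlap $\gamma$ with a reference of rank $r$, and let $0<\delta\le1/2$. Observe the entries of $M$ independently, with known probabilities*
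$$p_{ijk}\ge\min\Big\{1,\ c_0\,w_{ij}\log\frac{N}{\gamma\delta}\Big\}.$$
*Given the reference, $\gamma$, $\delta$, a bound $B\ge\|L\|_F$ and a tolerance $\varepsilon>0$, Algorithm 1 returns, with probability at least $1-\delta$, a tensor $X$ such that*
$$\|X-L\|_F\le\max\{120\,\gamma^{-1}\|E\|_F,\ \varepsilon\}.\tag{3}$$
*If $E=0$, then with probability at least $1-\delta$ its iterates satisfy $\|X_\ell-L\|_F\le2^{-\ell}B$ for all $\ell\ge0$. Thus one sample determines $L$ exactly.*

**Remark 1.** By (2), $O(\gamma^{-1}r(n_1+n_2)n_3\log(N/\gamma\delta))$ entries suffice in expectation. Counting real arithmetic, rounding and SVDs as elementary operations, the running time is polynomial in $N$, $\log(1/\gamma\delta)$ and $\log(2+B/\varepsilon)$. The decoder uses the reference subspaces, and not only their scores.

We now let the scheme produce its own references.

**Definition 6** (*Stream and tracker*). Let $M_0,M_1,\dots$ be a fixed sequence of tensors. Write $M_t=L_t+E_t$, where $L_t$ is the part of the t-SVD with singular values at least $1$. Put $\mathcal V_t=\operatorname{ran}L_t\oplus\operatorname{ran}L_t^\top$. The sequence is an *$(r,\rho,\nu,\phi)$-stream* if every $L_t$ has tubal-rank at most $r$ and
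$$\|E_t\|\le\rho,\qquad n_3\|E_t\|_F^2\le\nu^2,\qquad \angle(\mathcal V_t,\mathcal V_{t+1})\le\phi.$$
A *$q$-phase tracker* knows these parameters, $M_0$, and a bound $B$ on all $\|L_t\|_F$. In period $t$ it reads $q$ successive sets of entries of $M_t$ and then outputs an estimate $X_t$. Each set may depend on random coins and on everything read before.

Here $n_3\|E_t\|_F^2$ is the sum of the squared singular values of the tail. The signal's singular values and the whole tail may change arbitrarily between periods, within these bounds.

For $q\ge1$ and $0<\rho<1$, define
$$\lambda=\frac1{T_q(1/\rho)},\qquad \phi_q=\arcsin\frac{1-\lambda}{1+\lambda},$$
where $T_q(\cos x)=\cos qx$.

**Theorem 2.** *Fix $q\ge1$, $0<\rho<1$ and $0<\phi<\pi/2$. The constants $C,c>0$ below depend only on these three numbers.*

*(i) Suppose $\phi<\phi_q$. For all $t_0\ge1$, $0<\delta\le1/2$ and $\varepsilon>0$, there is a polynomial-time $q$-phase tracker that reads at most*
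$$C(1+\nu^2)\,r(n_1+n_2)n_3\log(Nt_0/\delta)$$
*entries per period. On every $(r,\rho,\nu,\phi)$-stream, with probability at least $1-\delta$, it achieves*
$$\|X_t-L_t\|_F\le\max\{C\|E_t\|_F,\ \varepsilon\}\qquad(1\le t\le t_0).$$

*(ii) Suppose $\phi>\phi_q$ and $n_1,n_2\ge C$. Take $r=1$, $\nu^2=(q+1)n_3$ and $B=1$. For every $q$-phase tracker reading at most $cN$ entries per period, there are an $(r,\rho,\nu,\phi)$-stream and a period $t_0\le C$ such that $E_{t_0}=0$ and, with probability at least $2/5$,*
$$\|X_{t_0}-L_{t_0}\|_F\ge\|L_{t_0}\|_F=1.$$

**Remark 2.** One has $\sin\phi_q=\tanh^2\big(\tfrac q2\operatorname{arcosh}\tfrac1\rho\big)$. For $\rho=1/2$, the critical drifts for one, two and three phases are about $19.5^\circ$, $48.6^\circ$ and $67.8^\circ$. Part (ii) puts no limit on memory or computation.

**Remark 3.** If all $E_t=0$, we may take $\nu=0$ and $\rho$ arbitrarily small. One phase then tracks any fixed drift below $90^\circ$ with $O(r(n_1+n_2)n_3\log(Nt_0/\delta))$ entries per period, for tensors of any shape.

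**Theorem 3.** *Let $n_1=n_2=n\ge4$.*

*(i) Let $r$ divide $n$ and suppose $4r\log(nn_3)/n\le\gamma\le1/4$. There is a reference of rank $r$ with the following property. Under any independent sampling with $\sum p_{ijk}\le rnn_3\log(nn_3)/(8\gamma)$, every decoder fails, with probability at least $3/10$, to recover some tensor of overlap $\gamma$ exactly.*

*(ii) Let $0<\theta<\pi/2$. There is a reference of rank one with the following property. If a random set $\Omega$, whose law does not depend on the target, lets (1) recover each tensor of overlap $\cos^2\theta$ with probability at least $1/2$, then $\mathbb E|\Omega|\ge\frac12N\sin^2\theta$.*

### 3.1. Proof of Theorem 1

The proof has three steps. We show that $L$ depends stably on $PL$ and $LQ$. We then estimate these products from samples. Finally, we reuse the same samples at every scale.

Define the Hilbert seminorm
$$\|D\|_\gamma^2=\gamma^{-1}\|PD\|_F^2+\gamma^{-1}\|DQ\|_F^2+\gamma^{-2}\|PDQ\|_F^2.$$
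For a tensor $H$, put $Z=PH$ and $C=PHQ$, and set
$$W=\big(\tfrac\gamma2ZZ^\top-CC^\top\big)_+,\qquad \Phi(H)=HQ\,C^\top(CC^\top+W)^\dagger Z.$$
With $W=0$ this is the generalized Nyström formula. The term $W$ stabilizes it without knowledge of the error level.

**Lemma 1.** *If $L$ has overlap $\gamma$, then $\|\Phi(H)-L\|_F\le4\|H-L\|_\gamma$ for every $H$.*

A *batch of intensity $K$* contains each entry independently with probability $\pi_{ij}=\min\{1,Kw_{ij}\}$. Its operator $\mathcal R$ divides the entries in the batch by $\pi_{ij}$ and zeroes the others. Then $\mathbb E\mathcal R$ is the identity $\mathcal I$. Since $\|e_{ijk}\|_\gamma^2\le w_{ij}$, every fixed $D$ satisfies
$$\mathbb E\|(\mathcal R-\mathcal I)D\|_\gamma^2=\sum_{i,j,k}D_{ijk}^2\frac{1-\pi_{ij}}{\pi_{ij}}\|e_{ijk}\|_\gamma^2\le\frac{\|D\|_F^2}{K}.\tag{4}$$
This holds however concentrated $D$ is, which is why incoherence is not needed.

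Set
$$\Lambda=\frac{100N^2}{\gamma\delta},\qquad J=\lceil24\log\Lambda\rceil,\qquad\text{so that}\quad(5/8)^J\le\Lambda^{-11}.$$
We use two independent families, each of $J$ independent batches of intensity $1024$. An entry lies in their union with probability at most $\min\{1,2048Jw_{ij}\}$, which is at most $p_{ijk}$ for large $c_0$. The batches can therefore be generated from the observations: thin the sample to the correct probabilities, then assign each retained entry to batches by the conditional law. Let $\Omega$ be the union of the first family.

For a family $\mathcal R_1,\dots,\mathcal R_J$, define $\operatorname{Refine}(Y_0)$ as a Frobenius center of the tensors
$$Y_l=\Phi\big(Y_{l-1}+\mathcal R_l(M-Y_{l-1})\big),\qquad l=1,\dots,J.$$

**Lemma 2.** *For fixed $Y_0$ and any $\theta>0$ with $\theta\ge40\|E\|_F/\gamma$,*
$$\mathbb P\big(\|\operatorname{Refine}(Y_0)-L\|_F>3\theta\big)\le\Lambda^{-11}\max\{1,\|Y_0-L\|_F^2/\theta^2\}.$$

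Let $P_\perp$ and $Q_\perp$ project onto the orthogonal complements of $\operatorname{ran}L$ and $\operatorname{ran}L^\top$. The tangent space at $L$ is $\mathbb T=\{D:P_\perp DQ_\perp=0\}$.

**Lemma 3.** *With probability at least $1-\delta/4$,*
$$\|D\|_F\le\Lambda\|\mathcal P_\Omega D\|_F\quad\text{for all }D\in\mathbb T.\tag{5}$$

> **Algorithm 1** (Completion from a reference).
>
> Set $X_0=0$ and $s_\ell=2^{-\ell}B$. While $s=s_\ell>\varepsilon$, obtain $X_{\ell+1}$ as follows.
>
> **Step 1.** Let $P',Q'$ be the left and right singular projectors of $X_\ell$ for singular values at least $\Lambda^3s$. Let $Y$ minimize $\|\mathcal P_\Omega(Y-M)\|_F$ subject to $(I-P')Y(I-Q')=0$. Accept $Y$ if the minimum is at most $s/(16\Lambda)$.
>
> **Step 2.** If $Y$ is not accepted, put $h=\Lambda^4s$ and take an independent uniform shift $\xi_\ell\in[0,1)^N$. Replace $Y$ by $\operatorname{Refine}(h\lfloor X_\ell/h+\xi_\ell\rfloor)$, using the first family and entrywise rounding.
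>
> **Step 3.** Let $X_{\ell+1}$ be the projection of $Y$ onto the Frobenius ball of radius $s$ around $X_\ell$.
>
> **Output:** $\operatorname{Refine}$ of the last iterate, using the second family.

Call a scale $s$ *critical* if $L$ has a singular value in $[\Lambda^{-3}s,\,2\Lambda^3s]$.

**Lemma 4.** *Assume (5), $\|X_\ell-L\|_F\le s$ and $s\ge32\Lambda\|E\|_F$. If Step 1 accepts $Y$, then $\|Y-L\|_F\le s/2$. If $s$ is not critical, then Step 1 accepts.*

Each nonzero singular value makes at most $6\log_2\Lambda+2\le\Lambda$ of the scales $s_\ell$ critical. So there are at most $N\Lambda$ critical scales, whatever the condition number.

Fix a critical scale $s=s_\ell\ge32\Lambda\|E\|_F$, and put $L^\circ=h\lfloor L/h+\xi_\ell\rfloor$. Except with probability $2Ns/h=2N\Lambda^{-4}$, *every* tensor within Frobenius distance $s$ of $L$ is rounded to $L^\circ$. The tensor $L^\circ$ is independent of the batches, and $\|L^\circ-L\|_F\le\sqrt N h$. Lemma 2 with $\theta=s/6$ gives
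$$\|\operatorname{Refine}(L^\circ)-L\|_F\le s/2$$
except with probability $36N\Lambda^{-3}$. Summed over the critical scales, these failure probabilities are at most $2/\Lambda$.

Assume that none of these failures occurs and that (5) holds. Suppose $\|X_\ell-L\|_F\le s_\ell$ and $s_\ell\ge32\Lambda\|E\|_F$. By Lemma 4 and the preceding paragraph, the tensor $Y$ entering Step 3 is within $s_\ell/2$ of $L$. The ball in Step 3 contains $L$, so $\|X_{\ell+1}-L\|_F\le s_{\ell+1}$. If $E=0$, induction proves the last assertion of the theorem.

If $E\ne0$, the induction reaches the first index $\ell_*$ with $s_{\ell_*}<32\Lambda\|E\|_F$. By Step 3, all later iterates stay within $2s_{\ell_*}$ of $X_{\ell_*}$. In either case, the last iterate has error at most $\max\{\varepsilon,96\Lambda\|E\|_F\}$.

This iterate is independent of the second family. Lemma 2 with $\theta=\max\{40\|E\|_F/\gamma,\varepsilon/3\}$ gives (3), except with probability $9\Lambda^{-9}$. The total failure probability is at most $\delta/4+3/\Lambda<\delta$. ∎

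### 3.2. Multi-phase adaptive sampling: proof of Theorem 2(i)

To update a reference, we need the products $PM$ and $MQ$ to an accuracy finer than the tail.

**Lemma 5.** *In the setting of Theorem 1, suppose $n_3\|E\|_F^2\le\nu^2$ and $0<\eta\le1$. A single phase of*
$$O\big(\gamma^{-3}\eta^{-2}(1+\nu^2)\,r(n_1+n_2)n_3\log(N/\gamma\delta)\big)$$
*entries yields, with probability at least $1-3\delta$, a tensor $X$ satisfying (3) and a tensor $X'$ satisfying*
$$\|P(X'-M)\|^2+\|(X'-M)Q\|^2\le\eta^2.$$

Write $M^\sharp=\begin{pmatrix}0&M\\M^\top&0\end{pmatrix}$. Then $\mathcal V_t$ is the invariant subspace of $M_t^\sharp$ for eigenvalues of modulus at least $1$, and all other eigenvalues lie in $[-\rho,\rho]$. Let $x_1,\dots,x_q$ be the zeros of $T_q(x/\rho)$.

**Lemma 6.** *There are $C_1,\eta_0>0$, depending only on $q$ and $\rho$, with the following property. Let $S$ be symmetric with no eigenvalue of modulus in $(\rho,1)$, and let $\mathcal V$ be its invariant subspace for moduli at least $1$. Suppose $\tan\angle(\mathcal W_0,\mathcal V)\le\lambda^{-1/2}$ and $\mathcal W_a=(S_a-x_aI)\mathcal W_{a-1}$, where $S_a-S$ has norm at most $\eta\le\eta_0$ on $\mathcal W_{a-1}$. After any $0\le a\le q$ such steps, $\tan\angle(\mathcal W_a,\mathcal V)\le C_1$. After $q$ steps,*
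$$\tan\angle(\mathcal W_q,\mathcal V)\le\lambda^{1/2}+C_1\eta.$$

The threshold comes from the identity
$$\max_{0<\theta<\pi/2}\big[\theta-\arctan(\lambda\tan\theta)\big]=\phi_q.\tag{6}$$
Indeed, the tangent of the bracket is
$$\frac{(1-\lambda)\tan\theta}{1+\lambda\tan^2\theta}\le\frac{1-\lambda}{2\sqrt\lambda}=\tan\phi_q,$$
with equality at $\theta_*=\arctan\lambda^{-1/2}$.

Since $\phi<\phi_q$, we can fix $0<\eta\le\min\{\eta_0,1\}$ such that
$$\arctan(\lambda^{1/2}+C_1\eta)\le\theta_*-\phi.\tag{7}$$
Put $\gamma=1/(1+C_1^2)$.

> **Algorithm 2** ($q$-phase tracking).
>
> Let $\Pi$ be the projector onto $\mathcal V_0$. In period $t$, do the following for $a=1,\dots,q$.
>
> **Step 1.** Split $\Pi$ into its first $n_1$ horizontal slices $\Pi_1$ and its last $n_2$ horizontal slices $\Pi_2$. Let $P,Q$ project onto $\operatorname{ran}\Pi_1$ and $\operatorname{ran}\Pi_2$.
>
> **Step 2.** Apply Lemma 5 to $M_t$ with this reference and with $\delta/(3qt_0)$ in place of $\delta$, obtaining $X$ and $X'$.
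>
> **Step 3.** Replace $\Pi$ by the projector onto the range of $((X')^\sharp-x_aI)\Pi$.
>
> **Output for period $t$:** the tensor $X$ of the first phase.

The tubal-rank of $\Pi$ starts at most $2r$ and never increases. All references therefore have rank at most $2r$, and Lemma 5 gives the stated budget.

We prove by induction that, as long as the calls to Lemma 5 succeed, period $t$ ends with $\angle(\operatorname{ran}\Pi,\mathcal V_t)\le\theta_*-\phi$. This holds for $t=0$. If it holds for $t-1$, then period $t$ starts with $\angle(\operatorname{ran}\Pi,\mathcal V_t)\le\theta_*$.

Consider a phase that starts with $\tan\angle(\operatorname{ran}\Pi,\mathcal V_t)\le C_1$. Since $\operatorname{ran}\Pi\subseteq\operatorname{ran}P\oplus\operatorname{ran}Q$, the tensor $L_t$ has overlap $\gamma$ with $(P,Q)$. So Lemma 5 applies conditionally on the past. From $\Pi_1=P\Pi_1$ and $\Pi_2=Q\Pi_2$, its success gives
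$$\|((X')^\sharp-M_t^\sharp)\Pi\|^2\le\|(X'-M_t)Q\|^2+\|P(X'-M_t)\|^2\le\eta^2.$$
The phase is thus a step of Lemma 6, and the bound $C_1$ holds again at the next phase. After $q$ phases, Lemma 6 and (7) close the induction.

A union bound over the $qt_0$ calls gives failure probability at most $\delta$. The error bound is (3). ∎

## 4. Lower bounds

### 4.1. Proof of Theorem 2(ii)

We build a stream in which each phase reveals at most one new coordinate, while the signal escapes along a hidden chain of coordinates. For $0<\theta<\pi/2$, write $\theta'=\arctan(\lambda\tan\theta)$.

**Lemma 7.** *For $0<\theta<\pi/2$ there is a symmetric tridiagonal matrix, indexed by $0,\dots,q+1$, with a simple eigenvalue $1$ and all other eigenvalues in $[-\rho,\rho]$. Its unit eigenvector $z$ for the eigenvalue $1$ satisfies $z_0=\cos\theta$ and $z_{q+1}=\sin\theta'$.*

**A stream of small matrices.** Put $\theta_1=\phi$ and $\theta_{t+1}=\min\{\theta_t'+\phi,\pi/2\}$. By (6), $\theta_t'+\phi\ge\theta_t+(\phi-\phi_q)$. Hence $\theta_t$ first reaches $\pi/2$ at an index $t_0\ge2$ depending only on $q,\rho,\phi$.

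Let $d=q(t_0-1)+1$, and let $f_0,\dots,f_d$ be the standard basis of $\mathbb R^{d+1}$. For $1\le t<t_0$, let $z^t$ be the eigenvector of Lemma 7 for $\theta_t$, and put
$$u_t=\sum_{a=1}^qz_a^t\,f_{q(t-1)+a}.$$
Starting from $k_1=f_0$ and $g_{t_0-1}=f_d$, define forwards and backwards
$$k_{t+1}=\frac{\cos\theta_t\,k_t+u_t}{\cos\theta_t'},\qquad g_{t-1}=\frac{u_t+\sin\theta_t'\,g_t}{\sin\theta_t}.$$
The vector $k_t$ is supported on indices at most $q(t-1)$, and $g_t$ on indices greater than $qt$. They are unit vectors, because $\|u_t\|^2=1-\cos^2\theta_t-\sin^2\theta_t'$.

Let $A_t$ act as the matrix of Lemma 7 on the orthonormal system
$$k_t,\ f_{q(t-1)+1},\ \dots,\ f_{qt},\ g_t,$$
and as zero on its complement. Its leading eigenvector is
$$v_t=\cos\theta_t\,k_t+\sin\theta_t\,g_{t-1}=\cos\theta_t'\,k_{t+1}+\sin\theta_t'\,g_t.$$
Finally, put $v_0=f_0$, $A_0=f_0f_0^\top$, $v_{t_0}=f_d$ and $A_{t_0}=\sigma f_df_d^\top$, where $\sigma$ is a uniform random sign. With $\theta_0'=0$, the vectors $v_t$ and $v_{t+1}$ lie in the plane of $k_{t+1},g_t$ and make the angle $\theta_{t+1}-\theta_t'\le\phi$.

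**A random embedding.** Choose distinct row indices $i_0,\dots,i_d$, distinct column indices $j_0,\dots,j_d$, and delays $\kappa_x,\kappa_x'\in\mathbb Z/n_3\mathbb Z$. The two index lists and all the delays are uniform and independent. Call $(i_x,j_x,\kappa_x,\kappa_x')$ the *label* of $x$. Let $M_t$ have the entry $A_t(x,y)$ at position $(i_x,j_y,\kappa_x+\kappa_y')$, and zeros elsewhere.

Every Fourier slice of $M_t$ equals $A_t$ up to left and right isometries that do not depend on $t$. So $M_0,\dots,M_{t_0}$, continued constantly, is a $(1,\rho,\nu,\phi)$-stream with $\nu^2=(q+1)n_3$. Moreover $\|L_t\|_F=1$ and $E_{t_0}=0$.

**What a tracker can learn.** Give phase $a$ of period $t<t_0$ the level $b=q(t-1)+a-1$. Give every phase of period $t_0$ the level $b=d-1$. Tridiagonality shows that, for $t<t_0$,
$$A_t(x,y)=A_t(y,x)=0\qquad\text{whenever }x\le b\text{ and }y>b+1.\tag{8}$$

Consider a *censored run* of the tracker. In a phase of level $b$, the entries $A_t(x,y)$ with $x,y>b$ are replaced by zeros. By (8), the answers in such a phase depend only on the queries and on the labels of $0,\dots,b+1$. In period $t_0$ all answers are zero. By induction, the queries in a phase of level $b$ depend only on the tracker's coins and the labels of $0,\dots,b$.

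Condition on those coins and labels. There are at most $d^2$ censored positions. Each is uniform on a set of size at least $(n_1-d)(n_2-d)n_3\ge N/4$, provided $n_1,n_2\ge2d$. If the tracker reads at most $m$ entries per period, the probability that the censored run ever queries a censored position is at most
$$4qt_0d^2m/N.$$
This is at most $1/10$ when $m\le N/(40qt_0d^2)$. Outside this event, the true and censored runs coincide.

The output of the censored run is independent of $\sigma$, given the labels. The two possible tensors $L_{t_0}$ are at distance $2$, so this output has error at least $1$ with probability at least $1/2$. The true run therefore has error at least $1$ with probability at least $2/5$. By averaging, the same holds for some fixed stream. ∎

### 4.2. Proof of Theorem 3

Split $\{1,\dots,n\}$ into blocks $I_1,\dots,I_r$ of size $h=n/r$. Let every Fourier slice of $P=Q$ be the projector onto the vectors that are constant on each block.

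**(i)** We adapt the missed-row argument of [3]. Relabel so that the rows in $I_1$ carry at most a fraction $1/r$ of $\sum p_{ijk}$. For $S\subseteq I_1$, put
$$F(S)=\sum_{j,k}\prod_{i\in S}(1-p_{ijk}).$$
Include each element of $I_1$ in $S$ independently with probability $2\gamma$. The inequality $1-x\ge e^{-2x}$ on $[0,1/2]$ and Jensen's inequality give
$$\mathbb EF(S)=\sum_{j,k}\prod_{i\in I_1}(1-2\gamma p_{ijk})\ge nn_3\exp\Big(-\frac{4\gamma\sum p_{ijk}}{rnn_3}\Big)\ge\sqrt{nn_3}\ge2.$$
Chernoff's bound gives $\mathbb P(|S|<\gamma h)\le e^{-\gamma h/4}\le1/(nn_3)$. Since $F\le nn_3$, we can fix $S$ with $|S|\ge\gamma h$ and $F(S)\ge1$. The sets $S\times\{j\}\times\{k\}$ are sampled independently, so one of them is entirely missed with probability at least $1-1/e$.

Take independent signs $\xi_{jk}$ and a small $\zeta>0$. Define $L_{ijk}=\mathbf 1\{j\in I_1,k=1\}+\zeta\xi_{jk}$ for $i\in S$. Define $L_{ijk}=\mathbf 1\{j\in I_b,k=1\}$ for $i\in I_b$ with $b\ge2$, and set the remaining entries to zero.

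The column space has overlap at least $|S|/h\ge\gamma$. The row space tends to the reference as $\zeta\to0$, so for small $\zeta$ all these tensors have overlap $\gamma$. A missed set leaves its sign $\xi_{jk}$ undetermined. Any decoder thus fails with average probability at least $(1-1/e)/2>3/10$.

**(ii)** Take $r=1$ and $v=n^{-1/2}(1,\dots,1)^\top$, and fix $i,k$. Rotate $v$ towards the $i$-th coordinate vector through the angle $\theta$, stopping if that vector is reached. The result is a unit vector $u$ with $u_i\ge\sin\theta$. Let $L$ have $uv^\top$ as its $k$-th frontal slice and zeros elsewhere. It has overlap $\cos^2\theta$.

On tensors supported in that slice, the TNN is $n_3$ times the matrix nuclear norm. If $L$ solves (1), the optimality condition gives a matrix $Y$, supported on the observed positions of the slice, with $\|Y\|\le1$ and $Yv=u$. By Cauchy–Schwarz,
$$\sin^2\theta\le u_i^2\le\frac1n\,\#\{j:(i,j,k)\in\Omega\}.$$
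This holds with probability at least $1/2$ for each pair $(i,k)$. Taking expectations and summing proves the claim. ∎

## 5. Concluding remarks

History can replace both incoherence and knowledge of the true leverage scores. For one tensor, it suffices that the old subspaces make an angle below $90^\circ$ with the new ones. For streams with a known spectral gap and bounded tail energy, $q$ phases keep up with any drift below $\phi_q$, and no method can keep up with a larger one in the worst case without reading a constant fraction of the entries.

Three limitations remain. The case $\phi=\phi_q$ is not settled. The bounds in Theorem 2 are separated only when $n_3$ is small compared with $\min\{n_1,n_2\}/\log N$, although both hold for all $n_3$. The constants are not optimized, and no numerical or finite-precision claims are made.

## Appendix A. Proof of technical lemmas

If $L$ has overlap $\gamma$, put $A_1=L(PL)^\dagger$ and $A_2=(LQ)^\dagger L$. Definition 5 gives $\ker PL=\ker L$ and $\|A_1y\|\le\gamma^{-1/2}\|PL(PL)^\dagger y\|$, and similarly on the right. Hence
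$$L=A_1PL=LQA_2,\qquad \|A_1\|,\|A_2\|\le\gamma^{-1/2}.\tag{9}$$

### A.1. Proof of Lemma 1

Put $D=H-L$ and $\Delta=Z-CA_2$. By (9), $\Delta=PD-PDQA_2$. From $Z=CA_2+\Delta$ we get
$$\tfrac\gamma2ZZ^\top-CC^\top\preceq\gamma\Delta\Delta^\top.$$
Compressing to the positive eigenspace of the left side gives $\operatorname{tr}W\le\gamma\|\Delta\|_F^2$.

Let $G=CC^\top+W$ and $\Gamma=(G^\dagger)^{1/2}$. The tensor $G$ dominates each of $CC^\top$, $W$ and $\frac\gamma2ZZ^\top$. Therefore $\operatorname{ran}Z\subseteq\operatorname{ran}G$ and
$$\|\Gamma C\|\le1,\qquad\|\Gamma W^{1/2}\|\le1,\qquad\|\Gamma Z\|\le\sqrt{2/\gamma}.$$
For $F=C^\top G^\dagger Z$, it follows that $\|F\|\le\sqrt{2/\gamma}$ and
$$\|Z-CF\|_F=\|WG^\dagger Z\|_F\le\sqrt{\operatorname{tr}W}\,\sqrt{2/\gamma}\le\sqrt2\,\|\Delta\|_F.$$
Using $L=A_1PL$, we have
$$\Phi(H)-L=DQF+A_1\big[(CF-Z)-PDQF+PD\big].$$
Its Frobenius norm is at most
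$$\sqrt2\,\gamma^{-1/2}\|DQ\|_F+(1+\sqrt2)\,\gamma^{-1/2}\|PD\|_F+2\sqrt2\,\gamma^{-1}\|PDQ\|_F.$$
Cauchy–Schwarz finishes the proof, since $2+(1+\sqrt2)^2+8<16$. ∎

### A.2. Proof of Lemma 2

Put $d_l=\|Y_l-L\|_F$ and $z_l=\max\{d_l^2,\theta^2\}$. Let $\mathbb E_l$ denote expectation given the first $l$ batches. The argument of $\Phi$ at step $l+1$ differs from $L$ by $E+(\mathcal R_{l+1}-\mathcal I)(M-Y_l)$. Lemma 1 and (4) give
$$\mathbb E_ld_{l+1}^2\le16\Big(\frac{3\|E\|_F^2}{\gamma^2}+\frac{2d_l^2+2\|E\|_F^2}{1024}\Big)\le\frac{d_l^2}{32}+\frac{49\|E\|_F^2}{\gamma^2}\le\frac{z_l}{16}.$$
Let $\chi_l$ be the indicator of $d_l>\theta$. Then $4^{\chi_{l+1}}z_{l+1}\le\theta^2+4d_{l+1}^2$, so $\mathbb E_l[4^{\chi_{l+1}}z_{l+1}]\le\frac54z_l$. Iterating,
$$\mathbb E\big[4^{\chi_1+\dots+\chi_J}z_J\big]\le(5/4)^Jz_0.$$
As $z_J\ge\theta^2$, Markov's inequality gives $\mathbb P(\sum\chi_l\ge J/2)\le(5/8)^Jz_0/\theta^2$. Outside this event, a center is within $3\theta$ of $L$. ∎

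### A.3. Proof of Lemma 3

Define the linear map
$$\Psi(D)=A_1PD+DQA_2-A_1PDQA_2=D-(I-A_1P)D(I-QA_2).$$
By (9), $\Psi$ fixes $\mathbb T$, and $\|\Psi(D)\|_F\le\sqrt3\|D\|_\gamma\le3\|D\|_F/\gamma$.

Let $\mathcal F_J=\mathcal I$ and $\mathcal F_{l-1}=\mathcal F_l\Psi(\mathcal I-\mathcal R_l)$. Telescoping gives
$$D=\mathcal F_0D+\sum_{l=1}^J\mathcal F_l\Psi\mathcal R_lD\qquad(D\in\mathbb T).$$
Apply (4) repeatedly to each unit tensor and sum. This yields $\mathbb E\|\mathcal F_l\|_{\rm op}^2\le N(3/1024)^{J-l}$. By Markov's inequality, each of the bounds
$$\|\mathcal F_0\|_{\rm op}\le\tfrac12,\qquad\sum_{l=1}^J\|\mathcal F_l\|_{\rm op}\le16\sqrt N/\delta$$
fails with probability at most $\delta/8$.

Since $\pi_{ij}\ge1/N$, we have $\|\mathcal R_lD\|_F\le N\|\mathcal P_\Omega D\|_F$. When both bounds hold, we obtain
$$\|D\|_F\le\frac{96N^{3/2}}{\gamma\delta}\|\mathcal P_\Omega D\|_F\le\Lambda\|\mathcal P_\Omega D\|_F.\qquad∎$$

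### A.4. Proof of Lemma 4

Write $X=X_\ell$ and $\tau=\Lambda^3s$.

*An accepted tensor is accurate.* Since $P'=X(P'X)^\dagger$ and $P_\perp L=0$,
$$\|P_\perp P'\|\le\|X-L\|/\tau\le\Lambda^{-2}.$$
Likewise $\|Q'Q_\perp\|\le\Lambda^{-2}$. The constraint on $Y$ and the identity $(I-P')XQ'=0$ give $Y=P'Y+(I-P')(Y-X)Q'$. Therefore
$$D_0:=P_\perp YQ_\perp=P_\perp P'(Y-L)Q_\perp+P_\perp(I-P')(Y-X)Q'Q_\perp.$$
With $d_0=\|Y-L\|_F$, this shows $\|D_0\|_F\le\Lambda^{-2}(2d_0+s)$. Apply (5) to $Y-L-D_0\in\mathbb T$. If $Y$ is accepted, then
$$d_0\le2\Lambda\|D_0\|_F+\Lambda\|\mathcal P_\Omega(Y-L)\|_F\le\frac{2(2d_0+s)}\Lambda+\frac s{16}+\frac s{32}.$$
As $\Lambda\ge100$, it follows that $d_0\le s/2$.

*A noncritical scale is accepted.* Split the t-SVD as $L=L'+L''$, where the nonzero singular values of $L'$ exceed $2\tau$ and $\|L''\|\le\Lambda^{-3}s$. Then $\|X-L'\|\le2\sqrt Ns<\tau$. By Weyl's inequality, every singular value of $X$ below $\tau$ is at most $2\sqrt Ns$. So both $(I-P')L'$ and $L'(I-Q')$ have spectral norm at most $4\sqrt Ns$.

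Using $L'=L'(L')^\dagger L'$, we obtain
$$\|(I-P')L(I-Q')\|_F\le\sqrt N\Big(\frac{16Ns^2}{2\tau}+\frac{s}{\Lambda^3}\Big)\le\frac s{32\Lambda}.$$
The tensor $L-(I-P')L(I-Q')$ is feasible in Step 1. Its residual is at most $s/(32\Lambda)+\|E\|_F\le s/(16\Lambda)$. ∎

### A.5. Proof of Lemma 5

Apply Theorem 1 with tolerance $\min\{\varepsilon,n_3^{-1/2}\}$. With probability at least $1-\delta$, the output satisfies (3) and
$$n_3\|X-M\|_F^2\le122^2(1+\nu^2)/\gamma^2.$$
Take $J$ further independent batches of intensity $K=144\cdot122^2(1+\nu^2)/(\gamma\eta)^2$. Their law does not depend on $X$, so they belong to the same phase.

Put $H_l=X+\mathcal R_l(M-X)$ and $\theta=\eta/(3\sqrt{n_3})$. Given a successful $X$, the events $\|H_l-M\|_\gamma>\theta$ are independent, and by (4) each has probability at most $1/16$. The probability that at least half of them occur is at most $2^J16^{-J/2}\le\delta$.

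Otherwise, a center $X'$ of the $H_l$ for $\|\cdot\|_\gamma$ satisfies $\|X'-M\|_\gamma\le\eta/\sqrt{n_3}$. The spectral bound follows from $\|PD\|^2+\|DQ\|^2\le n_3\|D\|_\gamma^2$.

The sample size is a sum of independent indicators, whose mean is bounded by (2). By Chernoff's bound, it exceeds the stated budget with probability at most $\delta$. In that case we read nothing and return zeros. ∎

### A.6. Proof of Lemma 6

Write $S=S'\oplus S''$ on $\mathcal V\oplus\mathcal V^\perp$. Then $\|(S'-x_aI)^{-1}\|\le1/(1-\rho)$ and $\|S''-x_aI\|\le2$.

A subspace at angle less than $\pi/2$ from $\mathcal V$ is the graph of a map $G:\mathcal V\to\mathcal V^\perp$, and the tangent of the angle is $\|G\|$. If $\mathcal W_{a-1}$ is the graph of $G_{a-1}$, then
$$(S_a-x_aI)\binom I{G_{a-1}}(S'-x_aI)^{-1}=\binom{I+F_1}{\tilde G+F_2},$$
where
$$\tilde G=(S''-x_aI)G_{a-1}(S'-x_aI)^{-1},\qquad \|F_1\|,\|F_2\|\le f:=\frac{\eta(1+\|G_{a-1}\|)}{1-\rho}.$$
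If $f\le1/2$, then $\mathcal W_a$ is the graph of $G_a=(\tilde G+F_2)(I+F_1)^{-1}$, and $\|G_a-\tilde G\|\le2f(1+\|\tilde G\|)$.

The linear map $G_{a-1}\mapsto\tilde G$ has norm at most $2/(1-\rho)$. Put $\beta_0=\lambda^{-1/2}$ and $\beta_a=2\beta_{a-1}/(1-\rho)+1$. For sufficiently small $\eta_0$, induction gives $\|G_a\|\le\beta_a$ and
$$G_q=T_q(S''/\rho)\,G_0\,T_q(S'/\rho)^{-1}+O_{q,\rho}(\eta).$$
We have $|T_q(x/\rho)|\le1$ for $|x|\le\rho$, and $|T_q(x/\rho)|\ge1/\lambda$ for $|x|\ge1$. So the first term has norm at most $\lambda\|G_0\|\le\lambda^{1/2}$. ∎

### A.7. Proof of Lemma 7

Let $y_l=\rho\cos(l\pi/q)$ for $0\le l\le q$, and let $\alpha_l$ be the value at $1$ of the $l$-th Lagrange polynomial for these nodes. Then $f(1)=\sum_l\alpha_lf(y_l)$ for every polynomial $f$ of degree at most $q$. The sign of $\alpha_l$ is $(-1)^l=T_q(y_l/\rho)$, so $\sum|\alpha_l|=1/\lambda$. Thus the numbers $m_l=\lambda|\alpha_l|$ are positive and sum to one.

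In $\mathbb R^{q+2}$, put $S=\operatorname{diag}(1,y_0,\dots,y_q)$ and
$$k=\big(\cos\theta,\ (\sin\theta\sqrt{m_l})_l\big),\qquad g=\big(\sin\theta',\ (-(-1)^l\cos\theta'\sqrt{m_l})_l\big).$$
The eigenvalues of $S$ are distinct and $k$ has no zero coordinate. Hence Gram–Schmidt applied to $k,Sk,\dots,S^{q+1}k$ gives an orthonormal basis that starts with $k$, and $S$ is tridiagonal in this basis.

For $\deg f\le q$,
$$\langle g,f(S)k\rangle=f(1)\big(\sin\theta'\cos\theta-\lambda\cos\theta'\sin\theta\big)=0.$$
So the last basis vector may be taken to be $g$. The eigenvector $(1,0,\dots,0)$ has inner products $\cos\theta$ with $k$ and $\sin\theta'$ with $g$. ∎
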